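# A short proof of the capacity formula for learning with constrained weight-distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random associations can a neuron store when the distribution of its synaptic weights is prescribed? Assuming replica symmetry, Zhong, Sorscher, Lee and Sompolinsky found that Gardner's capacity is multiplied by $(1-\frac12W_2^2)^2$, where $W_2$ is the Wasserstein distance from the prescribed law to the standard normal. We give a short rigorous proof without replicas. The upper bound follows from Gordon's inequality and sorting. The lower bound is a telescoping sum of martingale increments. The assumption of replica symmetry becomes one explicit inequality, and a separate argument shows that the formula is false whenever this inequality fails. The proof therefore covers every distribution and every nonnegative margin for which the formula is true, including the excitatory/inhibitory lognormals fitted to mouse auditory cortex.

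## 1 Introduction

Synaptic strengths in cortex are far from Gaussian, and it is natural to ask what their distribution costs in memory. The perceptron is the standard setting for this question. Gardner computed its unconstrained capacity with replicas [2]. Her formula was proved by Shcherbina and Tirozzi [3], and later by Stojnic [4] using Gordon's inequality [5] and convex duality. Zhong, Sorscher, Lee and Sompolinsky [1] extended the replica calculation to an arbitrary prescribed weight distribution. This constraint is not convex. Their result assumes replica symmetry, and they point out that it is wrong for binary weights. We know of no earlier rigorous proof of it.

Two lines of rigorous work are closest to ours. Vilucchio et al. [6] prove replica-symmetric formulas for non-convex regression by matching Gordon's bound with approximate message passing. They use state evolution, Lipschitz update maps and a strict stability condition of de Almeida–Thouless type [7]. We follow their two-sided plan. The second line builds solutions from martingale increments, starting with Montanari [8] and, for the perceptron, El Alaoui and Sellke [9]. Huang, Sellke and Sun [10] use Brownian motions with two clocks. Zhang and Sun [11] treat binary weights with alternating Gaussian products and a repair of the last violated constraints. Their initialization tests (2.7) have the same form as our load and stability conditions. We borrow these ideas, together with Bolthausen's Gaussian conditioning [12], which we use as a coupling (compare Reeves [13]).

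In this paper, we take the Doob martingales of the desired weights and of the desired margin corrections, and run each on the clock given by the second moment of the other. The margins then come out of a telescoping sum. There are no saddle-point equations, no state evolution theorem and no smoothing or truncation of the weight distribution. Section 2 states the theorem and proves the upper bound. Section 3 proves the lower bound, using two short lemmas proved in Appendix A.1. Section 4 treats several synaptic populations. Appendix A.2 shows that the stability condition is necessary, and is not used in the proof of the formula.

## 2 Capacity

### 2.1 Storing patterns under a distribution constraint

Inner products $\langle a,b\rangle$ are *averages* of $a_ib_i$ over coordinates. The norm $\|\cdot\|$, operator norms and adjoints refer to these inner products. Scalar functions and inequalities act coordinatewise. We write $Z$ for a standard normal variable and $\Phi$ for its CDF, and "w.h.p." means with probability tending to one as $N\to\infty$.

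Call a $P\times N$ matrix *Gaussian* if its entries are independent $\mathcal N(0,1/N)$. For standard normal inputs $\xi^\mu\in\mathbb R^N$ and independent labels $\zeta^\mu=\pm1$, the matrix $X$ with rows $\zeta^\mu\xi^\mu/\sqrt N$ is Gaussian. We take $P=\lfloor\alpha N\rfloor$ and put $\beta=\sqrt{N/P}$.

Fix a margin $\kappa\ge0$ and any probability law $q$ with second moment one. An *$\epsilon$-solution* is a vector $w\in\mathbb R^N$ with
$$\|w\|=1,\qquad Xw\ge\kappa,\qquad W_2(\hat q_w,q)\le\epsilon,$$
where $\hat q_w$ is the empirical law of its coordinates. Since second moments are fixed, convergence of $\hat q_w$ to $q$ in $W_2$ is the same as weak convergence.

A load $\alpha$ is *feasible* if, for every $\epsilon>0$, an $\epsilon$-solution exists w.h.p. It is *infeasible* if, for some $\epsilon>0$, w.h.p. there is none. The capacity $\alpha_c(\kappa)$ is the supremum of the feasible loads, or zero if there are none.

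### 2.2 The capacity formula

Let $Q$ be the CDF of $q$, and let $T=Q^{-1}\circ\Phi$ be the monotone map that transports $\mathcal N(0,1)$ to $q$. Define
$$\alpha_0=\frac1{\mathbb E(\kappa-Z)_+^2},\qquad \rho=\mathbb E[ZT(Z)]=1-\tfrac12W_2\big(q,\mathcal N(0,1)\big)^2,\qquad J=\mathbb E\,T'(Z)^2,$$
with $J=\infty$ if $T$ is not locally absolutely continuous. Here $\alpha_0\le2$ is Gardner's capacity, and $\rho\in[0,1]$ is the factor written $\langle dw/dx\rangle_x$ in [1]. The stability condition is
$$\alpha_0\,\Phi(\kappa)\,J\le1.\tag{S}$$

**Theorem.** *Let $\alpha_*=\alpha_0\rho^2$.*

*(a) Every load $\alpha>\alpha_*$ is infeasible.*

*(b) If (S) holds, every load $\alpha<\alpha_*$ is feasible. Hence*
$$\alpha_c(\kappa)=\alpha_0\Big(1-\tfrac12W_2\big(q,\mathcal N(0,1)\big)^2\Big)^2.\tag{1}$$

*(c) If (S) fails, some load $\alpha<\alpha_*$ is infeasible. Hence (1) is false.*

Equation (1) is the main result of [1]. Condition (S) takes the place of the replica-symmetry assumption made there. By (c), any hypothesis under which (1) is true implies (S), so no generality is lost.

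Here are three examples. Note that $1/\alpha_0=(1+\kappa^2)\Phi(\kappa)+\kappa\Phi'(\kappa)$. So $J\le1$ implies (S) at every margin, and is equivalent to (S) at $\kappa=0$.

- For $q=\mathcal N(\sqrt{1-\sigma^2},\sigma^2)$ we have $\rho^2=J=\sigma^2$. Thus $\alpha_c=\sigma^2\alpha_0$ always.
- For the lognormal $T(x)=e^{\sigma x-\sigma^2}$ we have $\rho^2=\sigma^2e^{-\sigma^2}$ and $J=\sigma^2$. At zero margin, (1) holds exactly when $\sigma\le1$.
- For binary weights $J=\infty$, so the zero-margin capacity is strictly below $4/\pi$.

### 2.3 Geometrical origin of the formula

Let $\mathcal V=\{v\in\mathbb R^P:v\ge0,\ \|v\|=1\}$, and let $g\in\mathbb R^N$ and $g'\in\mathbb R^P$ be independent standard normal vectors.

**Proof of (a).** Let $w$ range over the unit vectors with $W_2(\hat q_w,q)\le\epsilon$. We have $Xw\ge\kappa$ exactly when $\min_{v\in\mathcal V}\langle v,Xw-\kappa\rangle\ge0$. By Gordon's inequality (stated in the Appendix), an $\epsilon$-solution exists with probability at most
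$$2\Pr\Big(\beta\max_w\langle g,w\rangle+\min_{v\in\mathcal V}\langle v,g'-\kappa\rangle\ge0\Big).$$
The minimum is w.h.p. $-\|(\kappa-g')_+\|$, which tends to $-\alpha_0^{-1/2}$. Sorting both $g$ and $w$ can only increase $\langle g,w\rangle$, and turns it into the integral of the product of their quantile functions. Since $\rho=\int_0^1\Phi^{-1}Q^{-1}$, Cauchy–Schwarz gives
$$\langle g,w\rangle\le\rho+\epsilon+W_2\big(\hat q_g,\mathcal N(0,1)\big)=\rho+\epsilon+o(1).$$
So the probability tends to zero whenever $\alpha>\alpha_0(\rho+\epsilon)^2$. ∎

The Wasserstein distance thus enters because $\rho$ is the Gaussian width of the set of admissible weights.

## 3 Optimal transport and a martingale construction of the weights

If $\rho=0$, then $q$ is a point mass, $J=0$, and (a) is the whole theorem. Assume from now on that $\rho>0$.

**Two clocks.** Put $F(x)=\sqrt{\alpha_0}\,(\kappa-x)_+$, so that $\mathbb EF(Z)^2=1$. For standard normals $Z,Z_s$ with correlation $s\in[0,1]$, define
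$$A(s)=\mathbb E[T(Z)T(Z_s)],\qquad B(s)=\mathbb E[F(Z)F(Z_s)].$$
These are power series whose coefficients are the squared Hermite coefficients of $T$ and $F$. Both are convex and strictly increasing, with $A(1)=B(1)=1$, $A'(1)=J$ and $B'(1)=\alpha_0\Phi(\kappa)$. Moreover $B$ is strictly convex and $B(0)>0$. Set
$$s_0=t_0=0,\qquad s_k=B(t_{k-1}),\qquad t_k=A(s_k).$$
Both sequences increase strictly, and $t_k$ tends to the least fixed point of the strictly convex map $A\circ B$. That point is $1$ exactly when $A'(1)B'(1)\le1$. Therefore
$$\text{(S) holds}\iff s_k\to1\text{ and }t_k\to1.\tag{2}$$

**Two martingales.** Let $x(\cdot)$ and $h(\cdot)$ be independent standard Brownian motions in $\mathbb R^N$ and $\mathbb R^P$. Put $x_k=x(s_k)$, $h_k=h(t_k)$, $u_0=0$, $v_0=0$, and for $k\ge1$
$$u_k=\mathbb E\big[T(x(1))\,\big|\,x_k\big],\qquad v_k=\mathbb E\big[F(h(1))\,\big|\,h_{k-1}\big].$$
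Write $\Delta u_k=u_k-u_{k-1}$, and likewise for the other sequences.

The coordinates of $u_k$ are i.i.d. with second moment $A(s_k)=t_k$. Those of $v_k$ are i.i.d. with second moment $B(t_{k-1})=s_k$. Martingale increments are orthogonal, and Brownian increments are independent of the past. So the law of large numbers gives
$$\begin{aligned}\langle\Delta u_j,\Delta u_k\rangle&\to\delta_{jk}\Delta t_k,&\qquad\langle\Delta u_j,\Delta x_k\rangle&\to0\quad(j<k),\\ \langle\Delta v_j,\Delta v_k\rangle&\to\delta_{jk}\Delta s_k,&\langle\Delta v_j,\Delta h_k\rangle&\to0\quad(j\le k).\end{aligned}\tag{3}$$

Feasibility depends only on the law of $X$, so we are free to build $X$ from these processes. Let $a\otimes b$ denote the map $w\mapsto a\langle b,w\rangle$.

**Lemma 1 (coupling).** *Fix $n$. There are Gaussian matrices $X$ and $Y$, with $Y$ independent of $(x,h)$, such that*
$$X=\sum_{k=1}^n\frac{\Delta h_k\otimes\Delta u_k}{\Delta t_k}+\beta\sum_{k=1}^n\frac{\Delta v_k\otimes\Delta x_k}{\Delta s_k}+\Pi'Y\Pi+R.\tag{4}$$
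*Here $\Pi$ and $\Pi'$ project onto the orthogonal complements of $\{u_k\}_{k\le n}$ and $\{v_k\}_{k\le n}$, and $\|R\|\to0$ in probability.*

**Lemma 2 (repair).** *For $\alpha<2$ there is a constant $C$ such that, w.h.p., every $\ell\in\mathbb R^P$ admits a vector $d$ with $Xd\ge\ell$ and $\|d\|\le C\|\ell_+\|$.*

**Proof of (b).** Take $w=T(x(1))$, whose coordinates are i.i.d. with law $q$. The martingale property, the identity $\mathbb E[x(s)\mid x(1)]=s\,x(1)$ and the law of large numbers give
$$\langle\Delta u_k,w\rangle\to\Delta t_k,\qquad\langle\Delta x_k,w\rangle\to\rho\,\Delta s_k,\qquad\|\Pi w\|\le\|w-u_n\|\to\sqrt{1-t_n}.$$
When (4) is applied to $w$, the denominators cancel and both sums telescope:
$$Xw=h_n+\beta\rho\,v_n+\Pi'Y\Pi w+o(1).\tag{5}$$
We also have $\|h(1)-h_n\|^2\to1-t_n$ and $\|F(h(1))-v_n\|^2\to1-s_n$, and $\|Y\|\le2+\beta$ w.h.p. By (2), for a large enough fixed $n$, the vector $Xw$ is w.h.p. as close in norm as we wish to
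$$y=h(1)+\sqrt{\alpha_*/\alpha}\,\big(\kappa-h(1)\big)_+.$$
Since $\alpha<\alpha_*$, every coordinate of $y$ exceeds $\kappa$ almost surely.

It remains to remove the small error. For $\eta>0$, the limit of $\|(\kappa+\eta-y)_+\|$ is at most $\eta\Pr(y_1<\kappa+\eta)^{1/2}$, which is $o(\eta)$ as $\eta\to0$. Lemma 2 applies because $\alpha<\alpha_*\le2$. Choose $\eta<\epsilon$ small, then $n$ large, and take $\ell=\kappa+\eta-Xw$. We obtain, w.h.p., a vector $d$ with
$$X(w+d)\ge\kappa+\eta,\qquad\|d\|\le\frac{\eta}{2+2\kappa}.$$
As $\|w\|\to1$, we have $\kappa\|w+d\|\le\kappa+\eta$ w.h.p. So the unit vector $(w+d)/\|w+d\|$ has margin at least $\kappa$. It lies within $\eta+o(1)$ of $w$, and is therefore an $\epsilon$-solution w.h.p. ∎

## 4 Several populations and E/I balanced lognormals

Split the coordinates into $M$ blocks with limiting fractions $\nu_m>0$. Require the empirical law of block $m$ to be within $\epsilon$ of $q_m$, where $\sum_m\nu_m\int w^2dq_m=1$. Let $T_m,\rho_m,J_m,A_m$ be the objects defined above for $q_m$, with $\rho_m=\mathbb E[ZT_m(Z)]$. Put
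$$\rho=\sum_m\nu_m\rho_m,\qquad J=\sum_m\nu_mJ_m,\qquad A=\sum_m\nu_mA_m.$$

The theorem holds with these definitions and the same proof. The map $T$ acts as $T_m$ on block $m$. Sorting, permutations and empirical laws are taken within blocks, and each average over the $N$ coordinates converges to the $\nu$-weighted sum of the block expectations. Thus the multi-population formula of [1],
$$\alpha_c(\kappa)=\alpha_0\Big(\sum_m\nu_m\rho_m\Big)^2,$$
holds if and only if (S) does.

For lognormal populations, the inhibitory signs can be absorbed into the columns of $X$. Then $T_m'=\sigma_mT_m$, so $J\le\max_m\sigma_m^2$. The values used in [1] for mouse auditory cortex are $\sigma_E=0.833$ and $\sigma_I=0.899$. They give $J<0.81$, so the predicted capacity is exact at every margin $\kappa\ge0$.

## 5 Summary and Discussion

The capacity formula balances two quantities: the Gaussian width $\rho$ of the admissible weights, and the distance $\alpha_0^{-1/2}$ from a Gaussian vector to the admissible margins. Gordon's inequality shows that this balance cannot be beaten. Identity (5) attains it when the two clocks reach one, and Appendix A.2 shows that it cannot be attained when they stall.

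The second case is not confined to discrete weights. If $q$ is centered and not Gaussian, then $A(0)=0$ and $A$ is not linear, so $J>1$. At zero margin, (1) is therefore a strict overestimate for all the non-Gaussian symmetric mixtures simulated in [1]. We do not quantify the gap, which may be too small to see numerically. We have not treated the teacher-student or biased-input models of [1].

## A Appendix

### Preliminaries

**Gordon's inequality** [5]. Let $Y$ be a Gaussian matrix, and let $g\in\mathbb R^N$, $g'\in\mathbb R^P$, $z\in\mathbb R$ be standard normal, all independent. Let $w,v$ range over compact sets, let $\psi(w,v)$ be continuous, and let $\Pi,\Pi'$ be fixed orthogonal projections. For every real $c$,
$$\begin{aligned}&\Pr\Big(\max_w\min_v\Big[\psi+\langle v,\Pi'Y\Pi w\rangle+\tfrac z{\sqrt P}\|\Pi w\|\|\Pi'v\|\Big]\ge c\Big)\\&\quad\le\Pr\Big(\max_w\min_v\Big[\psi+\beta\|\Pi'v\|\langle g,\Pi w\rangle+\|\Pi w\|\langle g',\Pi'v\rangle\Big]\ge c\Big).\end{aligned}\tag{6}$$
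The same holds with $\max_v\min_w$ on both sides. Restricting to $z\ge0$ removes the $z$ term at the cost of a factor $2$. Outside A.2 we use only that form, with both projections equal to the identity.

Section A.2 uses three more standard facts. In the last two, $\gamma$ is a standard normal vector, and gradients and Lipschitz constants are Euclidean.

- **Uniqueness of the monotone coupling.** If $W\sim q$, then $\mathbb E[ZW]\le\rho$, with equality only if $W=T(Z)$ almost surely.
- **Concentration.** If $f$ is $L$-Lipschitz, then $\mathbb Ee^{\theta(f(\gamma)-\mathbb Ef(\gamma))}\le e^{\theta^2L^2/2}$.
- **Covariance identity** [14]. Let $\gamma_\tau=\tau\gamma+\sqrt{1-\tau^2}\,\tilde\gamma$, where $\tilde\gamma$ is an independent copy of $\gamma$. For locally Lipschitz $f_1,f_2$ with square-integrable gradients,
$$\operatorname{Cov}\big(f_1(\gamma),f_2(\gamma)\big)=\int_0^1\mathbb E\big[\nabla f_1(\gamma)\cdot\nabla f_2(\gamma_\tau)\big]\,d\tau.$$

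### A.1 Supplement on capacity

**Proof of Lemma 1.** Let $G$ be a Gaussian matrix, let $g,g'$ be standard normal and independent of it, and let $e\in\mathbb R^N$, $f\in\mathbb R^P$ be fixed unit vectors. By rotation invariance, each of
$$G(I-e\otimes e)+g'\otimes e,\qquad\qquad(I-f\otimes f)G+\beta\,f\otimes g$$
is Gaussian. In a suitable basis, the first operation resamples one column and the second resamples one row.

List the increments in the order $\Delta x_1,\Delta h_1,\dots,\Delta x_n,\Delta h_n$. Let $e_k$ and $f_k$ be $\Delta u_k$ and $\Delta v_k$ scaled to unit norm, with a fixed unit vector used in place of a zero vector. Then $e_k$ is determined by the increments listed before $\Delta h_k$, and $f_k$ by those listed before $\Delta x_k$.

Start from an independent Gaussian matrix $Y$ and go through the list *backwards*.

- At $\Delta h_k$, apply the first operation with $e=e_k$ and $g'=\Delta h_k/\sqrt{\Delta t_k}$.
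- At $\Delta x_k$, apply the second operation with $f=f_k$ and $g=\Delta x_k/\sqrt{\Delta s_k}$.

After each step, the matrix is Gaussian and independent of the increments not yet used. This follows by induction: conditioning on those increments fixes the direction, and leaves the old matrix and the current increment independent with their original laws. So the final matrix $X$ is Gaussian.

Now expand $X$. The term containing $\Delta h_k\otimes e_k$ is multiplied on the left by the factors $I-f_j\otimes f_j$ with $j\le k$, and on the right by the factors $I-e_j\otimes e_j$ with $j<k$. The term containing $f_k\otimes\Delta x_k$ is multiplied by the factors with $j<k$ on both sides. By (3), each factor changes these terms by $o(1)$ in operator norm. Also by (3), the products on the two sides of $Y$ are $\Pi'+o(1)$ and $\Pi+o(1)$, while $\|\Delta u_k\|^2\to\Delta t_k$ and $\|\Delta v_k\|^2\to\Delta s_k$. Since $\|Y\|$ is bounded w.h.p., this is (4). ∎

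**Proof of Lemma 2.** Apply Gordon's inequality to
$$\max_{v\in\mathcal V}\min_{\|w\|=1}\langle v,Xw\rangle=-\min_{v\in\mathcal V}\|X^*v\|.$$
The comparison value is w.h.p. $\|g'_+\|-\beta\|g\|$, which tends to $2^{-1/2}-\alpha^{-1/2}<0$. So for some $C$, w.h.p. $\|X^*v\|\ge1/C$ for all $v\in\mathcal V$.

Suppose the compact convex set $\{Xd-\ell:\|d\|\le C\|\ell_+\|\}$ missed the nonnegative orthant. Strict separation would give $v\in\mathcal V$ with
$$C\|\ell_+\|\,\|X^*v\|<\langle v,\ell\rangle\le\|\ell_+\|,$$
a contradiction. ∎

This completes the proof of the capacity formula (1).

### A.2 Replica symmetry breaking

We prove (c), which is an analogue of Toninelli's theorem for spin glasses [15]. We condition on finitely many steps of the construction, in the spirit of [16], and use Gordon's inequality on the large-deviation scale, as in [17]. The point is that the $z$ term on the left of (6) fluctuates more than the whole right side does. This forces the true optimum strictly below the comparison value.

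Suppose (S) fails. Then $(s_n,t_n)$ tends to a point $(s_\infty,t_\infty)\in(0,1)^2$ with $A(s_\infty)=t_\infty$ and $B(t_\infty)=s_\infty$. Define
$$r^2=(1-s)(1-t),\qquad\sigma^2=\int_s^1(A(p)-t)\,dp+\int_t^1(B(p)-s)\,dp.$$
At $(s,t)=(s_\infty,t_\infty)$, convexity bounds each integral by $r^2/2$, strictly for $B$. So we can fix $n$ such that $\sigma<r$ at $(s,t)=(s_n,t_n)$. Fix also numbers with $\sigma<\sigma_1<r_1<r_2<r$.

Work at load $\alpha_*$, so that $\beta\rho\to\alpha_0^{-1/2}$. Let $\mathcal S$ be the set of coordinate permutations of a deterministic unit vector whose empirical law tends to $q$. We will find $c>0$ such that, w.h.p.,
$$\max_{w\in\mathcal S}\min_{v\in\mathcal V}\langle v,Xw-\kappa\rangle\le-c.\tag{7}$$

#### The comparison problem

Use Lemma 1, and condition on $\Delta x_k,\Delta h_k$ for $k\le n$. We take the Brownian coordinates from fixed infinite sequences. The statements below then hold for almost every realization, with constants that do not depend on the realization.

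For Euclidean unit vectors $a,b\in\mathbb R^{n+1}$, put
$$x^a=\sum_{k\le n}a_k\frac{\Delta x_k}{\sqrt{\Delta s_k}}+a_{n+1}\Pi g,\qquad h^b=\sum_{k\le n}b_k\frac{\Delta h_k}{\sqrt{\Delta t_k}}+b_{n+1}\Pi'g'.$$
By (3), the vectors
$$\Big(\big(\langle\Delta v_k,v\rangle/\sqrt{\Delta s_k}\big)_{k\le n},\ \|\Pi'v\|\Big),\qquad\Big(\big(\langle\Delta u_k,w\rangle/\sqrt{\Delta t_k}\big)_{k\le n},\ \|\Pi w\|\Big)$$
have length $1+o(1)$, uniformly over unit $v$ and $w$. Call their normalizations $a(v)$ and $b(w)$. When (6) is applied to $\langle v,(X-R)w-\kappa\rangle$, the objective on its right side is
$$H(w,v)=\langle v,h^{b(w)}-\kappa\rangle+\beta\langle x^{a(v)},w\rangle+o(1),$$
with an error that is uniform as long as $\|g\|$ and $\|g'\|$ stay bounded.

Let $\gamma=(g,g')$, with independent copy $\tilde\gamma=(\tilde g,\tilde g')$. Consider the joint empirical laws of the coordinates of
$$\big((\Delta x_k,\Delta u_k)_{k\le n},\,g,\,\tilde g\big)\qquad\text{and}\qquad\big((\Delta h_k,\Delta v_k)_{k\le n},\,g',\,\tilde g'\big).$$
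Let $D$ be the sum of their $W_2$ distances from the corresponding population laws. Then $D\to0$ by the strong law, and $D$ is $O(P^{-1/2})$-Lipschitz in $(\gamma,\tilde\gamma)$. So for each $\delta>0$ there is $c_\delta>0$ with
$$\Pr(D>\delta)\le e^{-c_\delta P}\quad\text{for large }N.\tag{8}$$

We will argue by compactness as follows. Take any deterministic sequence of configurations with $N\to\infty$ and $D\to0$, and finitely many choices of $a$, $b$ and $w\in\mathcal S$ for each. Along a subsequence, the vectors $a,b$ converge. The joint empirical laws, with the $w$'s included, also converge in $W_2$ along a subsequence, because their marginals do. We keep the same letters for the limiting scalar variables. In such a limit $\Pi g=g$ and $\Pi'g'=g'$, the variables $x^a$ and $h^b$ are standard normal, and $w\sim q$. Hence
$$\lim\Big[\beta\langle x^a,w\rangle-\|(\kappa-h^b)_+\|\Big]\le0,\quad\text{with equality exactly when }w=T(x^a).\tag{9}$$
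Equality holds in particular when $w$ is sorted in the same order as $x^a$.

#### The overlaps are determined

Put
$$a^0=\big(\sqrt{\Delta s_1},\dots,\sqrt{\Delta s_n},\sqrt{1-s}\big),\qquad b^0=\big(\sqrt{\Delta t_1},\dots,\sqrt{\Delta t_n},\sqrt{1-t}\big).$$
Let $U_\eta$ be the set of pairs of unit vectors at distance at most $\eta$ from $(a^0,b^0)$. Let $v_w$ be $(\kappa-h^{b(w)})_+$ scaled to unit norm. We claim that for each $\eta>0$ there is $\delta>0$ such that, for large $N$ and all $w\in\mathcal S$,
$$D\le\delta\ \text{ and }\ H(w,v_w)\ge-\delta\quad\Longrightarrow\quad\big(a(v_w),b(w)\big)\in U_\eta.\tag{10}$$

Otherwise, take a limit of counterexamples with $\delta\to0$. By (9), the limit has $w=T(x^a)$ and $v_w=F(h^b)$. So for $k\le n$,
$$a_k\sqrt{\Delta s_k}=\mathbb E[\Delta v_k\,F(h^b)],\qquad b_k\sqrt{\Delta t_k}=\mathbb E[\Delta u_k\,T(x^a)].$$
The variable $\Delta v_k$ is a function of $\Delta h_1,\dots,\Delta h_{k-1}$, and $b$ is a unit vector. So the first expectation depends only on $b_1,\dots,b_{k-1}$. In the same way, the second depends only on $a_1,\dots,a_k$. The equations therefore determine $a_1,b_1,a_2,b_2,\dots$ in turn. The last coordinates are then determined too, since they are nonnegative. The pair $(a^0,b^0)$ solves the equations, so $(a,b)=(a^0,b^0)$. This contradiction proves (10).

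#### The upper tail of the comparison value

Define
$$\Psi(\gamma)=\max_{(a,b)\in U_\eta,\ w\in\mathcal S}\Big[\beta\langle x^a,w\rangle-\|(\kappa-h^b)_+\|\Big].$$
This function is $\sqrt{2/P}$-Lipschitz. It tends to zero in probability by (9), so $\mathbb E\Psi\to0$. When $D$ is small, its gradient, wherever it exists, is that of a maximizing term:
$$\nabla\Psi=\big(\beta a_{n+1}\Pi w/N,\ \ b_{n+1}\Pi'v/P\big).$$
Here $w$ is sorted like $x^a$, and $v$ is $(\kappa-h^b)_+$ scaled to unit norm.

Take any limit with $D\to0$, $\eta\to0$ and $\tau$ convergent. By (9), $\Pi w$ becomes $T(x^{a^0})-u_n$, and $\Pi'v$ becomes $F(h^{b^0})-v_n$. The same is true at $\gamma_\tau$. Therefore $P\,\nabla\Psi(\gamma)\cdot\nabla\Psi(\gamma_\tau)$ tends to
$$K(\tau)=(1-s)\big[A(s+\tau(1-s))-t\big]+(1-t)\big[B(t+\tau(1-t))-s\big],$$
and $\int_0^1K=\sigma^2$.

We can thus fix $\eta$, and then $\delta$, so that three things hold for large $N$. First, $a_{n+1}b_{n+1}\ge r_2$ on $U_\eta$. Second, (10) holds. Third, on $\{D\le\delta\}$ and for all $\tau$,
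$$P\,\nabla\Psi(\gamma)\cdot\nabla\Psi(\gamma_\tau)\le K(\tau)+\tfrac12(\sigma_1^2-\sigma^2)$$
wherever the gradients exist.

Let $\Lambda(\theta)=P^{-1}\log\mathbb Ee^{\theta P\Psi}$, and let $\mathbb E_\theta$ denote expectation tilted by $e^{\theta P\Psi(\gamma)}$. The covariance identity gives
$$\Lambda'(\theta)=\mathbb E\Psi+\theta\int_0^1\mathbb E_\theta\big[P\,\nabla\Psi(\gamma)\cdot\nabla\Psi(\gamma_\tau)\big]\,d\tau.$$
The quantity in brackets never exceeds $2$. By Cauchy–Schwarz, Jensen's inequality, concentration and (8), the tilted probability of $\{D>\delta\}$ is at most $e^{(2\theta^2-c_\delta/2)P}$. Hence $\Lambda(\theta)\le\theta^2\sigma_1^2/2+o(1)$ for $0\le\theta\le\sqrt{c_\delta}/4$. Markov's inequality then gives, for every sufficiently small fixed $\lambda>0$,
$$\Pr(\Psi\ge\lambda r_1)\le\exp\Big(-\frac{\lambda^2r_1^2}{2\sigma_1^2}P+o(P)\Big).\tag{11}$$

#### The capacity is strictly smaller

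Fix $\lambda$ so small that (11) holds, $\lambda^2/2<c_\delta$, and $c:=\lambda(r_2-r_1)/3\le\delta/2$. Let $p_N$ be the conditional probability that
$$\max_{w\in\mathcal S}\min_{v\in\mathcal V}\langle v,(X-R)w-\kappa\rangle\ge-2c.$$
Apply (6) with $-\lambda\|\Pi w\|\|\Pi'v\|$ added to $\psi$, and restrict its left side to $z\ge\lambda\sqrt P$. This gives
$$p_N\Pr(z\ge\lambda\sqrt P)\le\Pr\Big(\exists w\in\mathcal S:\ H(w,v_w)\ge\lambda\|\Pi w\|\|\Pi'v_w\|-2c\Big).$$
(If $v_w$ is undefined, use any element of $\mathcal V$.) When $D\le\delta$, such a $w$ satisfies the hypothesis of (10). Then $\Psi\ge\lambda r_2-2c-o(1)\ge\lambda r_1$ for large $N$. By (8) and (11),
$$p_N\le e^{\lambda^2P/2+o(P)}\Big(e^{-c_\delta P}+e^{-\lambda^2r_1^2P/(2\sigma_1^2)}\Big)\longrightarrow0.$$
Averaging over the conditioning and using $\|R\|\to0$ proves (7). In particular, w.h.p. $\|(\kappa-Xw)_+\|\ge c$ for all $w\in\mathcal S$.

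Finally let $\alpha<\alpha_*$. Suppose the first $\lfloor\alpha N\rfloor$ rows of $X$ admit an $\epsilon$-solution $w$, chosen as a measurable function of those rows. The remaining rows are independent of $w$, so
$$\|(\kappa-Xw)_+\|^2=(1-\alpha/\alpha_*)/\alpha_0+o(1).$$
Some element of $\mathcal S$ lies within $\epsilon+o(1)$ of $w$, and $\|X\|\le2+\beta$ w.h.p. For $\alpha$ close to $\alpha_*$ and $\epsilon$ small, this contradicts (7) outside an event of vanishing probability. Such an $\alpha$ is infeasible, which proves (c). ∎
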